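\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{\mathsf{E}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tN}{\widetilde{N}}
\newcommand{\te}{\tilde{e}}
\allowdisplaybreaks

\begin{document}
\title{Exact Conditions for Causal Identifiability under Time-Varying Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Du and Xiang proposed to infer the causal direction between two nonstationary processes by modeling the effect as a time-varying filter of the cause plus stationary noise. They gave two implicit necessary conditions for a model to exist in the reverse direction. We give explicit conditions that are necessary and sufficient. For Gaussian models of finite order with nondeterministic noise, we list every non-identifiable case: the filter and the noise must belong to one of two families, and the law of the cause is then fixed up to one real parameter. We also obtain an exact criterion for non-Gaussian processes and filters of infinite order, prove generic identifiability under nonstationary noise, bound the likelihood gap for slowly varying filters, and identify networks with nonstationary root nodes.
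\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{restricted} structural causal model reveals the direction of causation when no model of the same class fits the data in reverse. The reversible cases have been studied in detail for linear models~\cite{shimizu}, additive noise models~\cite{hoyer,peters14} and post-nonlinear models~\cite{zhang}. Versions for time series with time-invariant mechanisms appear in~\cite{hyvarinen,peters13}.

A changing mechanism is another source of asymmetry. Huang \emph{et al.}~\cite{huang} use coefficients that follow autoregressions, and Zhou, He and Ni~\cite{zhou} use coefficients that depend on a covariate. In both works the noise is serially uncorrelated. Du and Xiang~\cite{du20}, whose work is the closest to ours, allow an arbitrary Gaussian cause, a time-varying filter and colored stationary noise. Their main theorem gives two necessary conditions for a backward model: a covariance equation in an unknown operator must be solvable, and some solution must leave a residual of constant variance. From this they argue informally that the direction is generically identifiable, and they expect the same for uniformly modulated noise. The revised version~\cite{du24} keeps this theorem, notes that solvability of the equation is hard to decide, and adds a necessary condition for a truncated model. We know of no earlier characterization of the non-identifiable cases.

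This paper makes three contributions. First, we give such a characterization. Theorem~\ref{thm:main} covers filters of any order and assumes neither Gaussianity nor invertibility. Theorem~\ref{thm:finite} lists all the non-identifiable models in the Gaussian finite-order setting of~\cite{du20}, for any nondeterministic stationary noise. Both genericity claims follow in a precise form. Second, we show that the asymmetry persists when the filter varies slowly: the expected log-likelihood gap between the two directions grows linearly with the length of the record. Third, we identify networks whose root nodes are nonstationary, a case left open in~\cite[Remark~1]{du20}.

Our starting point is classical. A one-sided regression with an orthogonal residual expresses the absence of feedback, as shown by Sims~\cite{sims} and Caines and Chan~\cite{caines} for stationary processes and by Hosoya~\cite{hosoya} without stationarity. Pierce and Haugh~\cite{pierce} described purely instantaneous dependence between stationary series through their separate innovations. Lemma~\ref{lem:key} is a time-varying form of that description. The classification then requires finding out when this structure is compatible with a finite order and with stationary noise in both directions.

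Section~\ref{sec:biv} treats two processes, Section~\ref{sec:slow} slowly varying filters, and Section~\ref{sec:net} networks. The longer proofs are in the appendices.

\subsection{Notation}
Processes are real, centered, square integrable and indexed by $\mathbb Z$, and stationarity is meant in the wide sense. We write $\|U\|^2=\E[U^2]$. For two processes, $X\indep Y$ means independence and $X\perp Y$ means $\E[X_tY_s]=0$ for all $t,s$. The closed linear span of $\{X_s:s\le t\}$ is $\M_t(X)$, and that of the whole process is $\M(X)$. The covariance matrix of $X$ is $\Gamma_X$. For a finite measure $\nu$ on $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\Gamma_\nu(t,s)=\int e^{i(t-s)w}d\nu(w)$.

An \emph{operator} $\Phi=\sum_{j\ge0}\phi_{t,j}\B^j$, with $\B$ the lag operator, is identified with the lower triangular matrix $\Phi(t,s)=\phi_{t,t-s}$. Its \emph{symbol} is the formal series $\Phi_t(z)=\sum_j\phi_{t,j}z^j$. Products of operators involve only finite sums. They are therefore associative, and an operator with no zero on its diagonal has a two-sided algebraic inverse $\Phi^{-1}$. We call $\Phi$ \emph{summable} if $\sum_j|\phi_{t,j}|<\infty$ for each $t$, and \emph{bounded} if $\|\Phi\|_\infty\triangleq\sup_t\sum_j|\phi_{t,j}|<\infty$. A summable operator acts on any process of bounded variance, with convergence in mean square.

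A sequence $c=(c_t)$ is identified with a diagonal operator. A time-invariant operator is identified with its symbol, and is \emph{monic} if its constant term is $1$. For monic time-invariant $G=\sum_kg_k\B^k$ and $H$,
\begin{equation}\label{eq:symbol}
(GcH^{-1})_t(z)=\frac{1}{H(z)}\sum_{k\ge0}g_kc_{t-k}z^k .
\end{equation}
A polynomial $P$ is \emph{stable} if $P(0)=1$ and $P(z)\ne0$ for $|z|\le1$.

\section{Exact identifiability in the bivariate case}\label{sec:biv}
\subsection{The model and its innovations}
Let $X$ and $Y$ have bounded variances and satisfy
\begin{equation}\label{eq:fwd}
Y=\Phi X+N,\qquad N\indep X,
\end{equation}
with $\Phi$ summable. As in~\cite{du20}, a \emph{backward model} is a representation
\begin{equation}\label{eq:bwd}
X=\Psi Y+\tN
\end{equation}
with $\Psi$ summable that meets the \emph{independence constraint} $\tN\indep Y$ and the \emph{stationarity constraint} that $\tN$ be stationary. The direction is \emph{identifiable} if there is no backward model. We call a process \emph{modulated} if it is a positive sequence times a stationary process, following~\cite{priestley,du20}.

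The \emph{innovation} $\zeta_t$ of a process $Z$ is $Z_t$ minus its projection on $\M_{t-1}(Z)$. We call $Z$ \emph{nondeterministic} if $\zeta_t\ne0$ for all $t$. Its \emph{Wold operator}
\[
W(t,s)=\E[Z_t\zeta_s]/\E[\zeta_s^2]
\]
is then lower triangular with unit diagonal. If also $\bigcap_t\M_t(Z)=\{0\}$, we call $Z$ \emph{regular}, and the innovations form an orthogonal basis of $\M(Z)$~\cite{cramer}.

For a stationary nondeterministic process, $W$ and $\E[\zeta_t^2]$ are time-invariant. Moreover, $W(z)$ is an outer function with square-summable coefficients, and the absolutely continuous part of the spectral measure has density $\E[\zeta_0^2]\,|W(e^{-iw})|^2/2\pi$~\cite[Ch.~XII]{doob}.

Throughout, $X$ has innovations $\xi_t$ of variance $v_t$, and $N$ has innovations $e_t$ of variance $\sigma_t^2$. Their Wold operators, when defined, are $H$ and $G$, with coefficients $h_{t,j}$ and $g_{t,j}$. We put $c_t=\phi_{t,0}$ and, when $\sigma_t>0$,
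\begin{equation}\label{eq:tau}
\tau_t^2=\frac{v_t\sigma_t^2}{c_t^2v_t+\sigma_t^2},\qquad d_t=\frac{c_t\tau_t^2}{\sigma_t^2}.
\end{equation}
All these quantities are determined by the forward model.

\subsection{Identifiability}
Our first result gives an exact condition for each of the two constraints. The noise $N$ need not be stationary.

\begin{theorem}\label{thm:main}
In~\eqref{eq:fwd}, let $X$ and $N$ be regular and let $c_t\ne0$ for all $t$.
\begin{enumerate}[(I)]
\item \emph{Independence.} The independence constraint can be met if and only if $(X,Y)$ is Gaussian,
\begin{equation}\label{eq:fact}
\Phi=GcH^{-1},
\end{equation}
and $HdG^{-1}$ is summable. The only solution is then $\Psi=HdG^{-1}$.
\item \emph{Stationarity.} In that case, $\tN$ is stationary if and only if both $H$ and $1/v_t+c_t^2/\sigma_t^2$ are time-invariant. It is modulated if and only if $\tau^{-1}H\tau$ is time-invariant.
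\end{enumerate}
\end{theorem}

The factorization~\eqref{eq:fact} is necessary under weaker hypotheses, which we record separately. Both results are proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:key}
Let $X,Y$ have bounded variances. Suppose that $Y=\Phi X+N$ and $X=\Psi Y+\tN$, where $\Phi,\Psi$ are summable, $N\perp X$, $\tN\perp Y$, and $N$ is nondeterministic.
\begin{enumerate}[(a)]
\item If $X$ is nondeterministic, then $\Phi=GcH^{-1}$ and $\Psi=HdG^{-1}$, and $\tN$ has innovation variances $\tau_t^2$ and Wold operator $H$.
\item If $\tN$ is stationary and $X\not\perp Y$, then $X$ is nondeterministic.
\end{enumerate}
\end{lemma}

At lag one, \eqref{eq:fact} reads
\begin{equation}\label{eq:plane}
\phi_{t,1}=g_{t,1}\phi_{t-1,0}-h_{t,1}\phi_{t,0}.
\end{equation}
Call $\Phi$ \emph{factorizable} if it has the form~\eqref{eq:fact} for some monic time-invariant $G$ and $H$. This is a property of the filter alone.

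\begin{corollary}\label{cor:filter}
Let $N$ be stationary and nondeterministic, and let $X\not\perp Y$. If $\Phi$ is not factorizable, the direction is identifiable. This holds in particular if
\begin{enumerate}[(a)]
\item $\phi_{t,0}$ is constant and $\Phi$ is not time-invariant, or
\item the vectors $(\phi_{t,1},\phi_{t,0},\phi_{t-1,0})$, $t\in\mathbb Z$, span $\mathbb R^3$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
If a backward model exists, Lemma~\ref{lem:key} gives~\eqref{eq:fact}, where $G$ and $H$ are the Wold operators of the stationary processes $N$ and $\tN$. So $\Phi$ is factorizable. A factorizable filter violates (a) by~\eqref{eq:symbol} and (b) by~\eqref{eq:plane}.
\end{IEEEproof}

One nonzero $3\times3$ determinant thus certifies identifiability for all such causes and noises at once. Part (a) covers the filters $1+a(t)\B$ used in Experiments~1 and~4 of~\cite{du20}. The next corollary is immediate from Lemma~\ref{lem:key}(a).

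\begin{corollary}\label{cor:generic}
Fix nondeterministic $X$ and $N$, stationary or not, and a time $t$. If $(\phi_{t,1},\phi_{t,0},\phi_{t-1,0})$ lies outside the plane~\eqref{eq:plane}, the independence constraint cannot be met. If $X$ and $N$ are white, so that $G=H=1$, the same holds for every filter with a nonzero coefficient at a positive lag.
\end{corollary}

\begin{remark}
For every order $p\ge1$, Corollary~\ref{cor:generic} proves the generic identifiability under modulated noise that was expected in~\cite{du20,du24}. Order zero must be excluded, by~\cite[Corollary~2]{du20}. It also settles the i.i.d.\ setting of~\cite[Corollary~1]{du20} for $p\ge1$: a backward model never exists there.
\end{remark}

\subsection{Filters of finite order}
We now fix a nonzero filter $\Phi$ of finite order and a stationary nondeterministic Gaussian noise $N$. Its spectral measure $F$ may have a singular part, and its innovation variance is $\sigma^2$. We ask which Gaussian causes, regular or not, admit a backward model.

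\begin{definition}\label{def:exc}
The pair $(\Phi,F)$ is \emph{exceptional} if it is of one of the following types. Each type comes with an operator $\Phi^\sharp$ and a measure $\nu$.
\begin{enumerate}[(i)]
\item \emph{Moving average type.} The sequence $c$ is bounded, and there are real stable polynomials $G,A$ such that
\[
\Phi=GcA,\qquad dF(w)=\tfrac{\sigma^2}{2\pi}|G(e^{-iw})|^2dw .
\]
Put $\Phi^\sharp=A^{-1}cG^{-1}$ and $d\nu=\frac{\sigma^2}{2\pi}|A(e^{-iw})|^{-2}dw$.
\item \emph{Trigonometric type.} There are a finite set $\Omega\subset\mathbb T$, complex numbers $b_\alpha\ne0$ and complex stable polynomials $P_\alpha$ such that
\begin{equation}\label{eq:trig}
\Phi_t(z)=\sum_{\alpha\in\Omega}b_\alpha e^{i\alpha t}P_\alpha(z),
\end{equation}
and the measure
\begin{equation}\label{eq:nu}
d\nu(w)=|P_\alpha(e^{-iw})|^{-2}\,dF(w+\alpha)
\end{equation}
is the same for all $\alpha\in\Omega$. Put
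\begin{equation}\label{eq:sharp}
\Phi^\sharp_t(z)=\sum_{\alpha\in\Omega}\frac{b_\alpha e^{i\alpha t}}{P_{-\alpha}(e^{-i\alpha}z)} .
\end{equation}
\end{enumerate}
\end{definition}

Since $\Phi$ is real, in~\eqref{eq:trig} we have $\Omega=-\Omega$ and $b_{-\alpha}=\overline{b_\alpha}$, and $P_{-\alpha}$ has the conjugate coefficients of $P_\alpha$. Hence, for both types, $\Phi$ and $\Phi^\sharp$ are real and bounded and $\nu$ is symmetric. The two definitions agree on pairs of both types (Appendix~\ref{app:finite}, Step~3).

\begin{theorem}\label{thm:finite}
Let $\Phi$ and $N$ be as above, and let $X$ be Gaussian with $X\not\perp Y$. A backward model exists if and only if $(\Phi,F)$ is exceptional and
\begin{equation}\label{eq:series}
\Gamma_X=\sum_{n\ge0}\kappa^{n+1}(\Phi^\sharp\Phi)^n\,\Gamma_\nu
\end{equation}
for some $0<\kappa<1/\sup_tc_t^2$. In that case $\Psi=\kappa\Phi^\sharp$, and $\tN$ has spectral measure $\kappa\nu$. For every exceptional pair and every such $\kappa$, the series converges uniformly to the covariance of a cause with bounded variance and $X\not\perp Y$.
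\end{theorem}

The proof is in Appendix~\ref{app:finite}. For a given filter and noise, the non-identifiable causes therefore form either the empty set or a single curve. Three examples illustrate the two types.

\smallskip\noindent\textbf{Example 1.} For type (i), $\Phi^\sharp\Phi=A^{-1}c^2A$. So~\eqref{eq:series} says that $X$ is the autoregression $A(\B)X_t=\xi_t$ with independent innovations of variance $\kappa\sigma^2/(1-\kappa c_t^2)$. The bounded gain $c$ is arbitrary. Hence there are non-identifiable nonstationary models of every order, varying as slowly as one likes.

\smallskip\noindent\textbf{Example 2.} A time-invariant filter corresponds to $\Omega=\{0\}$. A backward model exists exactly when $\Phi$ is a multiple of a stable polynomial, $X$ is stationary, and the spectral measure of $\Phi X$ is a positive multiple of $F$.

\smallskip\noindent\textbf{Example 3.} Type (ii) contains aperiodic filters whose noise is not ARMA. Let $\alpha/2\pi$ be a quadratic irrational, $\mu=e^{-i\alpha/2}$ and $0<\rho,\beta<1$. Define $G$ by a small-divisor series of the kind studied in~\cite{hardy}:
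\[
\log G(z)=\sum_{n\ge1}\frac{\rho^n\sin(n\pi/2)}{n\sin(n\alpha/2)}\,z^n .
\]
It converges for $|z|<1/\rho$, because $n|\sin(n\alpha/2)|$ is bounded away from zero. From $e^{-in\alpha}-1=-2i\mu^n\sin(n\alpha/2)$ we get
\[
\frac{G(e^{-i\alpha}z)}{G(z)}=\frac{1-i\rho\mu z}{1+i\rho\mu z}=\frac{P_\alpha(z)}{P_0(z)},
\]
where $P_0=(1+i\rho\mu z)(1-i\rho\bar\mu z)$ is real and $P_\alpha=(1-i\rho\mu z)(1-i\rho\bar\mu z)$. So~\eqref{eq:nu} holds for $N=G(\B)e$ and $\Omega=\{0,\pm\alpha\}$. With $b_0=1$ and $b_{\pm\alpha}=\beta/2$, the filter is
\begin{align*}
\phi_{t,0}&=1+\beta\cos\alpha t,\qquad \phi_{t,2}=\rho^2(1-\beta\cos\alpha t),\\
\phi_{t,1}&=2\rho\bigl(\sin\tfrac\alpha2+\beta\cos\tfrac\alpha2\,\sin\alpha t\bigr).
\end{align*}
If $G$ were rational, $G(e^{-i\alpha}z)/G(z)$ would have as many zeros as poles on each orbit of the rotation by $\alpha$. Its only zero and its only pole are antipodal, so they lie on different orbits. Thus $G$ is not rational.

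\smallskip
Perfectly predictable noise needs a separate argument, given at the end of Appendix~\ref{app:main}.

\begin{proposition}\label{prop:det}
Let $\Phi$ have finite order with $c_t\ne0$ for all $t$, and let $X$ be nondeterministic. If $N\ne0$ and all its innovations vanish, the direction is identifiable.
\end{proposition}

Among the models of~\cite{du20} with nonzero noise, we leave unclassified only those in which the noise is perfectly predictable and the cause is also perfectly predictable at some time.

\section{Slowly varying filters}\label{sec:slow}
The absence of an exact backward model does not rule out one that fits ever better as the filter varies more slowly. We now bound the loss of fit, using an expected log-likelihood ratio in the spirit of Geweke~\cite{geweke}.

Let $(X,Y)$ be Gaussian, and let $\ell_t$ be the true log-density of $(X_t,Y_t)$ given the joint past. A \emph{backward candidate} consists of one monic, summable, time-invariant operator $A=\sum_ja_j\B^j$ and, for each $t$, variables $\hat Y_t\in\M_{t-1}(Y)$ and $U_t\in\M_t(Y)$ and two positive variances. Its score $\tilde\ell_t$ is the sum of the centered normal log-densities, with these variances, of
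\[
r_t=Y_t-\hat Y_t\quad\text{and}\quad \tilde r_t=(AX)_t-U_t .
\]
Taking $U=A\Psi Y$ gives the one-step log-likelihood of a backward model whose noise is whitened by $A$.

\begin{theorem}\label{thm:gap}
Let $N$ be stationary and regular, with $G$ and $G^{-1}$ summable. Suppose that $\|\sum_sx_sX_s\|^2\ge m\sum_sx_s^2$ for some $m>0$ and all finitely supported $x$. Let $\Theta=G^{-1}\Phi$ and assume $C\triangleq\sum_j\sup_t|\theta_{t,j}|<\infty$. Then, for every backward candidate and every $t$,
\[
\E[\ell_t-\tilde\ell_t]\ge\frac12\log\biggl(1+\frac{m\sum_{j\ge1}(\theta_{t,j}-c_ta_j)^2}{\sigma^2+mC^2}\biggr).
\]
\end{theorem}

The right side vanishes for all $t$ exactly when $\Phi=GcA$, so this is a quantitative form of~\eqref{eq:fact}.

\begin{corollary}\label{cor:slow}
In Theorem~\ref{thm:gap}, let $\Phi$ have order $p$ and $\phi_{t,j}=f_j(t/T)$, with each $f_j$ bounded and continuous on $\mathbb R$. Suppose that, on $[0,1]$, $f_0$ has no zero and some $f_j/f_0$ is not constant. Then there are $\varepsilon>0$ and $T_0$, depending only on the $f_j$, the law of $N$ and $m$, such that every backward candidate satisfies
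\[
\sum_{t=1}^T\E[\ell_t-\tilde\ell_t]\ge\varepsilon T\qquad(T\ge T_0).
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:gap}. The cause may depend on $T$ and need not vary slowly. Example~1 with $G=1$ shows that the hypothesis on $f_j/f_0$ cannot be dropped. These are bounds on expectations, and we make no claim about a particular estimator.

\section{Extension to networks with nonstationary roots}\label{sec:net}
Let $\mathcal G$ be a directed acyclic graph on a finite set $\boldsymbol V$, with parent sets $\boldsymbol{PA}(j)$. A \emph{network model} is a system
\begin{equation}\label{eq:net}
X^j=\sum_{k\in\boldsymbol{PA}(j)}\Phi^{k\to j}X^k+N^j,\qquad j\in\boldsymbol V,
\end{equation}
of processes with bounded variances, with nonzero summable edge operators and mutually uncorrelated nondeterministic noises. We require $N^j$ to be stationary only when $j$ has a parent. For a missing edge we set $\Phi^{k\to j}=0$.

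\begin{lemma}\label{lem:net}
Let $\boldsymbol D\subseteq\boldsymbol V$ contain the descendants of each of its nodes, and let $\Theta^k$, $k\in\boldsymbol V$, be summable. If $\sum_k\Theta^kX^k\perp N^i$ for all $i\in\boldsymbol D$, then $\Theta^i=0$ for all $i\in\boldsymbol D$.
\end{lemma}
\begin{IEEEproof}
Otherwise, let $i$ be the last node of $\boldsymbol D$ in a causal ordering with $\Theta^i\ne0$. No proper descendant of $i$ appears in the sum, so its projection on $\M(N^i)$ is $\Theta^iN^i$. Thus $\Theta^iN^i=0$. Inner products with the innovations of $N^i$ give $\Theta^iW=0$, where $W$ is its Wold operator. Hence $\Theta^i=0$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm:net}
If no edge operator in~\eqref{eq:net} is factorizable, then every network model with the same covariances has the same graph and the same operators.
\end{theorem}
\begin{IEEEproof}
We locate a reversed edge as in~\cite{peters14}. Let the second model have graph $\mathcal G'$ and operators $\Psi^{k\to j}$. Only covariances matter, so we may take its noises to be $\tN^j=X^j-\sum_k\Psi^{k\to j}X^k$. Let $j$ be a sink of $\mathcal G$. Then $N^j\perp X^i$ for all $i\ne j$.

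Suppose that $j$ has a child in $\mathcal G'$. Let $k$ be its last child in a causal ordering of $\mathcal G'$, and let $\boldsymbol D$ be the set of proper descendants of $k$ in $\mathcal G'$. For $i\in\boldsymbol D$, the formula for $\tN^i$ does not involve $X^j$, so $N^j\perp\tN^i$. Applying Lemma~\ref{lem:net} in $\mathcal G'$ to $N^j=X^j-\sum_i\Phi^{i\to j}X^i$ gives $\Phi^{i\to j}=0$ for $i\in\boldsymbol D$.

Let $X^*$ and $Y^*$ be the residuals of $X^k$ and $X^j$ after projection on the closed span of all $X^i_t$ with $t\in\mathbb Z$ and $i\notin\boldsymbol D\cup\{j,k\}$. Both $N^j$ and $\tN^k$ are orthogonal to this span. Therefore
\[
Y^*=\Phi^{k\to j}X^*+N^j,\qquad X^*=\Psi^{j\to k}Y^*+\tN^k,
\]
with $N^j\perp X^*$ and $\tN^k\perp Y^*$. If $X^*\perp Y^*$, then $\Psi^{j\to k}Y^*=0$. Projection on $\M(N^j)$ gives $\Psi^{j\to k}N^j=0$, hence $\Psi^{j\to k}=0$, which is false. So $X^*\not\perp Y^*$, and in particular $\Phi^{k\to j}\ne0$. Now $N^j$ and $\tN^k$ belong to nodes with parents, so both are stationary. By Lemma~\ref{lem:key}, $\Phi^{k\to j}$ is factorizable, a contradiction.

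Thus $j$ is a sink of both graphs. Both $N^j$ and $\tN^j$ are then the residual of $X^j$ after projection on all the other processes. So $\sum_i(\Phi^{i\to j}-\Psi^{i\to j})X^i=0$, and Lemma~\ref{lem:net} with $\boldsymbol D=\boldsymbol V$ shows that the operators into $j$ agree. Delete $j$ and use induction on $|\boldsymbol V|$.
\end{IEEEproof}

\begin{remark}
The hypothesis can be checked edge by edge with Corollary~\ref{cor:filter}, and Example~1 shows that it cannot simply be omitted. Theorem~\ref{thm:net} complements~\cite[Theorem~2]{du20}, which allows some factorizable filters but needs stationary roots and an assumption on conditional distributions.
\end{remark}

\appendices
\section{Proofs of Lemma~\ref{lem:key}, Theorem~\ref{thm:main} and Proposition~\ref{prop:det}}\label{app:main}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:key}]
Let $\eta_t$ and $\te_t$ be the innovations of $Y$ and $\tN$. By the two equations, the closed span $\M_t$ of $\{X_s,Y_s:s\le t\}$ satisfies
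\[
\M_t=\M_t(X)\oplus\M_t(N)=\M_t(Y)\oplus\M_t(\tN).
\]
Hence $\M_s\ominus\M_{s-1}$ is spanned by the orthogonal pair $\xi_s,e_s$, and also by the orthogonal pair $\eta_s,\te_s$. Let $\Pi_s$ be the projection on this space. Since $N\perp X$ and $\tN\perp Y$, it maps $X_t,N_t,Y_t,\tN_t$ to multiples of $\xi_s,e_s,\eta_s,\te_s$, respectively. The images are zero for $t<s$ and are the innovations themselves for $t=s$. Applying $\Pi_t$ to the two equations at time $t$ gives
\begin{equation}\label{eq:innov}
\eta_t=c_t\xi_t+e_t,\qquad \xi_t=\psi_{t,0}\eta_t+\te_t .
\end{equation}
So far we have not used $\sigma_t>0$. With it, $\eta_t\ne0$, and $\te_t\perp\eta_t$ yields $\psi_{t,0}=d_t$ and $\|\te_t\|^2=\tau_t^2$.

(a) Here both pairs are bases. The forward equation gives
\begin{equation}\label{eq:PY}
\Pi_sY_t=(\Phi H)(t,s)\,\xi_s+G(t,s)\,e_s .
\end{equation}
This is a multiple of $\eta_s=c_s\xi_s+e_s$, so it equals $G(t,s)\eta_s$, and $\Phi H=Gc$. The backward equation then gives
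\begin{equation}\label{eq:PN}
\Pi_s\tN_t=H(t,s)\,\te_s+(Hd-\Psi G)(t,s)\,\eta_s .
\end{equation}
This is a multiple of $\te_s$. Hence $\Psi G=Hd$, and $\tN$ has Wold operator $H$.

(b) By stationarity, $\tau_t$ is constant. By~\eqref{eq:tau}, either all $v_t$ are positive or all vanish. In the second case $\Pi_sX_t=\Pi_s\tN_t=0$ and $\Pi_sY_t=G(t,s)e_s$. The backward equation gives $\Psi G=0$, so $\Psi=0$ and $X=\tN\perp Y$, contrary to the hypothesis.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(I) Suppose that the independence constraint is met. Lemma~\ref{lem:key}(a) gives~\eqref{eq:fact} and $\Psi=HdG^{-1}$, so this operator is summable.

For Gaussianity we use the theorem of Ghurye and Olkin~\cite{ghurye}: if $Z_1,Z_2$ are independent random vectors in $\mathbb R^n$, the matrices $A_1,A_2,B_1,B_2$ are nonsingular, and $A_1Z_1+A_2Z_2$ is independent of $B_1Z_1+B_2Z_2$, then $Z_1$ and $Z_2$ are Gaussian. Innovations are measurable functions of their processes, so $\xi\indep e$ and $\eta\indep\te$. By~\eqref{eq:innov},
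\[
\eta_t=c_t\xi_t+e_t,\qquad \te_t=(\tau_t^2/v_t)\,\xi_t-d_te_t,
\]
and none of the four coefficients vanishes. Applying the theorem on each finite time interval shows that $\xi$ and $e$ are Gaussian processes. By regularity and independence, $(X,N)$ is Gaussian, and so is $(X,Y)$.

Conversely, assume the three conditions. Define $\Psi=HdG^{-1}$, $\tN=X-\Psi Y$, $\eta_t=c_t\xi_t+e_t$ and $\te_t=\xi_t-d_t\eta_t$. Then $\eta_t\perp\te_t$. By regularity, $\M(X)\oplus\M(N)$ is the orthogonal sum of the planes spanned by $\xi_s,e_s$. Let $\Pi_s$ be the projections on these planes. The computations~\eqref{eq:PY} and~\eqref{eq:PN} now give
\begin{equation}\label{eq:expand}
Y_t=\sum_{s\le t}G(t,s)\eta_s,\qquad \tN_t=\sum_{s\le t}H(t,s)\te_s .
\end{equation}
Thus $\tN\perp Y$, and Gaussianity gives independence.

(II) Note that $\tau_t^{-2}=1/v_t+c_t^2/\sigma_t^2$. If $\tN$ is stationary, its Wold operator $H$ and its innovation variance $\tau_t^2$ are time-invariant. The converse follows from~\eqref{eq:expand}.

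If $\tN_t/u_t$ is stationary with $u_t>0$, its innovation variance $\tau_t^2/u_t^2$ is constant, and its Wold operator $u^{-1}Hu=\tau^{-1}H\tau$ is time-invariant. Conversely, by~\eqref{eq:expand}, $\tN_t/\tau_t$ is obtained by applying $\tau^{-1}H\tau$ to the orthonormal sequence $\te_s/\tau_s$. It is stationary when this operator is time-invariant.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:det}]
Suppose that a backward model exists. By~\eqref{eq:innov} with $e=0$, we have $\xi_s=\eta_s/c_s\in\M(Y)$. So $\xi_s$ is orthogonal to both $N$ and $\tN$. Taking inner products of the two equations with $\xi_s$ gives $H=\Psi\Phi H$, hence $\Psi=\Phi^{-1}$. Applying the finite-order operator $\Phi$ to~\eqref{eq:bwd} gives $\Phi X=Y+\Phi\tN$. Thus $N=-\Phi\tN\perp Y$, and $\|N_t\|^2=\E[N_tY_t]=0$, a contradiction.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
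Write $K=\Gamma_X$ and $S=\Gamma_F$. Matrices with bounded entries may be multiplied on the left by bounded operators and on the right by their transposes. These products converge absolutely and are associative.

\emph{Step 1: covariance identities.} Let $\Psi$ be summable and $\tN=X-\Psi Y$. The cross-covariance of $\tN$ with $X$ is $R_1=K-\Psi(\Phi K)$, and that with $N$ is $-\Psi S$. So its cross-covariance with $Y$ is $R_1\Phi^\top-\Psi S$. When this vanishes, $\Gamma_{\tN}=R_1$. By Gaussianity, $\tN$ is independent of $Y$ and has covariance $R$ if and only if
\begin{align}
K-\Psi(\Phi K)&=R,\label{eq:K}\\
\Psi S&=R\Phi^\top.\label{eq:S}
\end{align}

\emph{Step 2: identity~\eqref{eq:S} for trigonometric filters.} Let $\Phi$ have the form~\eqref{eq:trig} with stable $P_\alpha$. Let $\Psi=\kappa\Phi^\sharp$, with $\Phi^\sharp$ as in~\eqref{eq:sharp}, and let $R=\Gamma_{\widetilde F}$. The $(u+n,u)$ entry of $\Psi S$ is $\int e^{inw}\Psi_{u+n}(e^{-iw})dF(w)$, which equals
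\[
\kappa\sum_\alpha b_\alpha e^{i\alpha u}\int e^{inw}\,\frac{dF(w-\alpha)}{P_{-\alpha}(e^{-iw})}.
\]
The same entry of $R\Phi^\top$ is $\int e^{inw}\Phi_u(e^{iw})d\widetilde F(w)$, which equals
\[
\sum_\alpha b_\alpha e^{i\alpha u}\int e^{inw}\,\overline{P_{-\alpha}(e^{-iw})}\,d\widetilde F(w).
\]
The sequences $(e^{i\alpha u})_u$ are linearly independent, and a measure is determined by its Fourier coefficients. Replacing $\alpha$ by $-\alpha$, we see that~\eqref{eq:S} holds if and only if the measures~\eqref{eq:nu} coincide and $\widetilde F=\kappa\nu$.

\emph{Step 3: convergence.} Let $(\Phi,F)$ be exceptional, let $0<\kappa<1/\sup_tc_t^2$, and put $L=\kappa\Phi^\sharp\Phi$. We show that $\|L^n\|_\infty$ decays geometrically. For type (i) this is clear from $L=A^{-1}(\kappa c^2)A$.

For type (ii), each function $G(e^{-i\alpha}z)/P_\alpha(z)$ is outer and equals $1$ at $0$. Comparing absolutely continuous parts in~\eqref{eq:nu} shows that these functions have the same boundary modulus. An outer function is determined by that modulus up to a unimodular constant~\cite[Ch.~17]{rudin}, so they all equal one function $J$. By~\eqref{eq:symbol},
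\[
\Phi=GcJ^{-1},\quad \Phi^\sharp=JcG^{-1},\quad L=J(\kappa c^2)J^{-1}.
\]
If the pair is also of type (i), then $J=1/A$ by~\eqref{eq:symbol}, so the two definitions of $\Phi^\sharp$ and $\nu$ agree.

The operators $J$ and $J^{-1}$ need not be bounded, so we truncate $\log J=\sum_{k\ge1}l_kz^k$. For $\alpha,\alpha'\in\Omega$ and $\gamma=\alpha+\alpha'$,
\[
\frac{J(e^{-i\gamma}z)}{J(z)}=\frac{P_\alpha(z)}{P_{-\alpha'}(e^{-i\gamma}z)} .
\]
The right side has no zero or pole in $|z|\le1$. Its logarithm is therefore analytic on a larger disk, and
\begin{equation}\label{eq:tail}
\sum_{k\ge1}|l_k(e^{-ik\gamma}-1)|<\infty .
\end{equation}
Let $J_r=\exp(\sum_{k\le r}l_kz^k)$. Both $J_r$ and $1/J_r$ are entire, so they are bounded operators. By~\eqref{eq:symbol}, the symbol of $J_r^{-1}LJ_r$ is
\[
\kappa\sum_{\alpha,\alpha'}b_\alpha b_{\alpha'}e^{i\gamma t}\exp\Bigl(\sum_{k>r}l_k(e^{-ik\gamma}-1)z^k\Bigr).
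\]
By~\eqref{eq:tail}, each exponential tends to $1$ in the $\ell^1$ norm of coefficients as $r\to\infty$. Thus $\|J_r^{-1}LJ_r-\kappa c^2\|_\infty\to0$. For large $r$ we get $\|J_r^{-1}LJ_r\|_\infty<1$, which proves the geometric decay.

Consequently, for $\Psi=\kappa\Phi^\sharp$ and $R=\kappa\Gamma_\nu$, equation~\eqref{eq:K} has exactly one solution with bounded entries. It is $\sum_nL^nR$, the series in~\eqref{eq:series}.

\emph{Step 4: sufficiency.} Keep these $\Psi$ and $R$. Identity~\eqref{eq:S} holds for type (ii) by Step~2. For type (i), both sides equal $\kappa\sigma^2A^{-1}cG^\top$. If $K$ is given by~\eqref{eq:series}, then~\eqref{eq:K} also holds, and Step~1 yields the backward model.

It remains to see that the series is a covariance. Transposing~\eqref{eq:S} gives $\Phi R=S\Psi^\top$. Hence $LR=\Psi S\Psi^\top$ is symmetric and positive semidefinite, and $LR=RL^\top$. Therefore
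\[
L^{2n}R=L^nR(L^n)^\top,\quad L^{2n+1}R=L^n(LR)(L^n)^\top
\]
are positive semidefinite. The sum dominates $R$, which is positive definite on finitely supported vectors because $\nu$ has an almost everywhere positive density. So $\Phi X\ne0$, that is, $X\not\perp Y$.

\emph{Step 5: necessity.} Suppose that a backward model exists, and let $R=\Gamma_{\tN}$. By Lemma~\ref{lem:key}, $X$ is nondeterministic, $\tau>0$ is constant, and $H$ is time-invariant with square-summable coefficients. With $\kappa=\tau^2/\sigma^2$,
\begin{equation}\label{eq:both}
\Phi=GcH^{-1},\qquad \Psi=\kappa HcG^{-1}.
\end{equation}
The sequence $c$ is not identically zero, since $\Phi\ne0$. Also $1-\kappa c_t^2=\tau^2/v_t$ and $v_t\le\sup_s\|X_s\|^2$. Hence $\kappa\sup_tc_t^2<1$, and $c$ is bounded. By Steps~1 and~3, it suffices to show that the pair is exceptional with $\Psi=\kappa\Phi^\sharp$ and $R=\kappa\Gamma_\nu$. Let $p$ be the order of $\Phi$.

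\emph{Case 1: the shifts of $c$ are linearly independent.} Put $A=1/H=\sum_ja_jz^j$. For $j>p$ and all $t$, \eqref{eq:symbol} gives
\[
0=\phi_{t,j}=\sum_{k=0}^jg_ka_{j-k}c_{t-k}.
\]
So every product $g_ka_{j-k}$ vanishes. Taking $k=0$ and $k=j$ shows that $A$ and $G$ are polynomials. The coefficients of $1/A$ tend to zero, so $A$ is stable. The operator $A\Psi=\kappa cG^{-1}$ is summable. A row with $c_t\ne0$ shows that $1/G$ has summable coefficients, so $G$ is stable. All the operators in~\eqref{eq:both} are now bounded.

Multiply~\eqref{eq:S} by $A$ on the left and by $(G^{-1})^\top$ on the right. We obtain $\kappa cS'=R'c$, where $S'=G^{-1}S(G^{-1})^\top$ and $R'=ARA^\top$ are Toeplitz. If $s'_n$ and $r'_n$ are their entries at lag $n$, then
\[
\kappa s'_n\,c_t=r'_n\,c_{t-n}\qquad\text{for all }t,n.
\]
Linear independence gives $s'_n=r'_n=0$ for $n\ne0$, and $r'_0=\kappa s'_0$. Thus $S=s'_0GG^\top$, and $s'_0=\sigma^2$ because $G$ is the Wold operator of $N$. The pair is of type (i), with $\Psi=\kappa\Phi^\sharp$ and $R=\kappa\Gamma_\nu$.

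\emph{Case 2: the shifts of $c$ are linearly dependent.} Their complex span is then finite-dimensional. The shift acts on it as an invertible isometry of the supremum norm, so it is diagonalizable with unimodular eigenvalues. Hence $c_t=\sum_{\alpha\in\Omega}b_\alpha e^{i\alpha t}$, with $\Omega=-\Omega$ finite and all $b_\alpha\ne0$.

Put $P_\alpha(z)=G(e^{-i\alpha}z)/H(z)$, so that $P_\alpha(0)=1$ and
\[
H(e^{-i\alpha}z)/G(z)=1/P_{-\alpha}(e^{-i\alpha}z).
\]
By~\eqref{eq:symbol} and~\eqref{eq:both}, $\Phi$ has the form~\eqref{eq:trig} and $\Psi/\kappa$ has the form~\eqref{eq:sharp}. Invert the Vandermonde matrix $(e^{i\alpha t})$, $0\le t<|\Omega|$. This writes each $P_\alpha$ as a finite linear combination of the $\Phi_t(z)$, so $P_\alpha$ is a polynomial. It also writes each $1/P_{-\alpha}(e^{-i\alpha}z)$ as a finite linear combination of the $\Psi_t(z)$. These have summable coefficients, so every $P_\alpha$ is stable. Step~2 now applies to~\eqref{eq:S}. It shows that the pair is of type (ii) and that $R=\kappa\Gamma_\nu$. \hfill$\blacksquare$

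\section{Proofs of Theorem~\ref{thm:gap} and Corollary~\ref{cor:slow}}\label{app:gap}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:gap}]
The prediction error of $(X_t,Y_t)$ given the joint past is $(\xi_t,c_t\xi_t+e_t)$. Its covariance has determinant $v_t\sigma^2$, where $v_t\ge m$. The expected score of a candidate is largest when its variances are $\|r_t\|^2$ and $\|\tilde r_t\|^2$. Hence
\begin{equation}\label{eq:gap1}
\E[\ell_t-\tilde\ell_t]\ge\frac12\log\frac{\|r_t\|^2\|\tilde r_t\|^2}{v_t\sigma^2}.
\end{equation}
Let $Y'=G^{-1}Y=\Theta X+e$. Then $\M_t(Y')=\M_t(Y)$ and $Y'_t-Y_t\in\M_{t-1}(Y)$. Put $Z=Y'_t-c_t(AX)_t$, so that
\[
Z=e_t+V,\qquad V=\sum_{j\ge1}(\theta_{t,j}-c_ta_j)X_{t-j}.
\]
Let $Q$ be the projection on $\M_{t-1}(Y)^\perp$, and let $D(\cdot,\cdot)$ denote the Gram determinant. It is unchanged when a multiple of one argument is added to the other. Since $Qr_t=QY'_t$ and $QU_t$ is a multiple of $QY'_t$,
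\[
\|r_t\|^2\|\tilde r_t\|^2\ge D(Qr_t,Q\tilde r_t)=D\bigl(QZ,Q(AX)_t\bigr).
\]
The innovation $\xi_t$ is orthogonal to $Z$ and to $\M_{t-1}(Y)$, and its inner product with $(AX)_t$ is $v_t$. So $Q(AX)_t$ has squared distance at least $v_t$ from the span of $QZ$. Therefore
\begin{equation}\label{eq:gap2}
\|r_t\|^2\|\tilde r_t\|^2\ge v_t\|QZ\|^2=v_t\bigl(\sigma^2+\|QV\|^2\bigr).
\end{equation}

Write $V=\sum_sx_sX_s$. The lower bound on the covariance of $X$ extends to $\ell^1$ sequences by continuity. For finitely supported $y$ it gives
\[
\Bigl\|V-\sum_sy_sY'_s\Bigr\|^2\ge m\|x-\Theta^\top y\|_2^2+\sigma^2\|y\|_2^2 .
\]
The $\ell^2$ operator norm of $\Theta$ is at most $C$, so $\|x\|_2\le\|x-\Theta^\top y\|_2+C\|y\|_2$. By the Cauchy--Schwarz inequality, the right side of the last display is at least $\|x\|_2^2/(1/m+C^2/\sigma^2)$. Taking the infimum over $y$ yields
\[
\|QV\|^2\ge\frac{m\sigma^2\|x\|_2^2}{\sigma^2+mC^2}.
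\]
Together with~\eqref{eq:gap1} and~\eqref{eq:gap2}, this proves the theorem.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:slow}]
We have $C\le\|G^{-1}\|_\infty\sum_j\sup|f_j|$ for all $T$. Let $j$ be the least index for which $f_j/f_0$ is not constant on $[0,1]$, and write $1/G=\sum_kg'_kz^k$. Then $\theta_{t,j}=\sum_{k\le j}g'_kf_{j-k}((t-k)/T)$. By uniform continuity there is a constant $b$ such that
\[
\theta_{t,j}/c_t=(f_j/f_0)(t/T)+b+o(1)
\]
uniformly in $1\le t\le T$. Choose $\delta>0$ and two intervals of positive length in $[0,1]$ such that the values of $f_j/f_0$ on the first exceed those on the second by at least $3\delta$. For large $T$ and any real $a_j$, we then have $|\theta_{t,j}/c_t-a_j|\ge\delta$ for all $t/T$ in one of the two intervals. At these times, which make up a fixed positive fraction of the record,
\[
(\theta_{t,j}-c_ta_j)^2\ge\delta^2\min_{[0,1]}f_0^2 .
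\]
At all other times the bound in Theorem~\ref{thm:gap} is nonnegative. Summing over $t$ completes the proof.
\end{IEEEproof}

\end{document}
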